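# Tight High-Precision Limits for Post-Processing Pauli Shadows

Claude

*Autonomous unpublished manuscript*

## Abstract

Acharya, Dharmavarapu, Liu and Yu used Pauli shadows of $N$-qubit states ($d=2^N$) to compare two unknown states and to estimate many fidelities at once. We determine how far both applications can be improved at high precision. Below, $c>0$ is an absolute constant.

The term $7.5^N/n^2$ in their variance bound for inner product estimation can be lowered to $O(7^N/n^2)$ on the same data. No non-adaptive Pauli protocol without shared randomness achieves a smaller base. With fixed or independently drawn bases, estimating the Hilbert–Schmidt distance takes $\Theta(\sqrt7^N/\varepsilon^2)$ copies for $\varepsilon\le c/\sqrt d$. Worst-case certification in trace distance takes $\Theta(\sqrt{28}^N/\varepsilon^2)$ copies in the same model, for $\varepsilon\le c$.

Estimating the fidelities with all pure targets simultaneously takes $O(N(21/8)^N/\varepsilon^2)$ copies, improving the known base $3$. For $\varepsilon\le c\,d^{-0.76}$, even adaptively chosen Pauli bases require $\Omega((21/8)^N/\varepsilon^2)$ copies.

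## 1 Introduction

Measuring every qubit in a random Pauli basis is among the simplest ways to collect data from a quantum device. The resulting records, called Pauli shadows [HKP20], can be stored and analyzed later. They can be tested against targets chosen after the experiment, or against the records of another lab.

Acharya, Dharmavarapu, Liu and Yu [ADLY26a] showed that $o(d^{0.9675})/\varepsilon^2$ records determine the overlap with any one target to within $\varepsilon$. Their Corollary 1 handles $M$ targets at an extra factor $\log M$. Their Corollary 3 estimates the inner product of two unknown states from independent shadows, using the bound

$$
\mathrm{Var}\le \frac{7.5^N}{n^2}+\frac{d^{0.9675}\,(\|\rho\|_2^2+\|\sigma\|_2^2)}{n}. \tag{1}
$$

The factor $d^{0.9675}$ has since been replaced by the exact worst-case shadow norm constant $(1+1/\sqrt2)^N$ [Sen26]. The constant $7.5$, due to [HWX26], is attained by product states. Both terms are therefore understood for the standard estimator, which leaves a question about the data:

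<p align="center"><i>What is the best that any post-processing of Pauli shadows can do?</i></p>

We answer it at high precision, for the comparison of two states and for arbitrarily many pure targets. In both cases the standard estimator loses an exponential factor. We prove a lower bound and construct an estimator that attains its exponential rate.

### 1.1 Problem Setup

Each copy is measured in a basis $B\in\{X,Y,Z\}^N$ and gives an outcome $x\in\{\pm1\}^N$. Protocols must succeed with probability $2/3$, and classical computation is unrestricted. When there are two states, one lab holds $n$ copies of $\rho$ and another holds $n$ copies of $\sigma$. We distinguish three ways to choose the bases.

- **Independent bases.** All bases are drawn before measuring and are mutually independent. Their distributions are arbitrary, so deterministic schedules are included. Uniform bases give Pauli shadows.
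- **No shared randomness.** Each lab draws its whole list of bases before measuring, from any distribution. The two lists are independent.
- **Adaptive bases.** The basis for a copy may depend on all results from earlier copies.

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms, and $\langle A,A'\rangle=\mathrm{Tr}[A^\dagger A']$. The letters $c,C$ denote positive absolute constants, and $\beta=1+1/\sqrt2$.

### 1.2 Results

Our first result limits every estimator that compares two states.

**Theorem 1 (Lower Bound for Comparing States).** *Consider a protocol with independent bases.*

1. *If $n\ge C\sqrt{28}^N$, there are states $\rho,\sigma$ of purity at most $2/d$ on which its estimate of $\langle\rho,\sigma\rangle$ is off by at least $c\sqrt7^N/n$ with probability greater than $1/3$.*
2. *If it estimates $\|\rho-\sigma\|_2$ to within $\varepsilon\le c/\sqrt d$, then $n\ge c\sqrt7^N/\varepsilon^2$.*

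*For protocols with no shared randomness, both statements hold with $n\log^2(2n)$ in place of $n$.*

For these states and $n=\Theta(\sqrt{28}^N)$, the second term of (1) is $O(\sqrt{28}^N/n^2)$. So in either model, $7.5$ cannot be replaced by any number below $7$. It can be replaced by $7$.

**Theorem 2 (Matching Estimator).** *Given $n\ge C\sqrt7^N$ Pauli shadows of each of two arbitrary unknown states, there is an unbiased estimator of $\langle\rho,\sigma\rangle$ with variance*

$$
O\!\left(\frac{7^N}{n^2}+\frac{\beta^N(\|\rho\|_2^2+\|\sigma\|_2^2)}{n}\right).
$$

*Moreover, for every $\varepsilon\le1$, $O(\sqrt7^N/\varepsilon^2)$ Pauli shadows suffice to estimate $\|\rho-\sigma\|_2$ to within $\varepsilon$.*

In particular, $O(\sqrt7^N/\varepsilon+\beta^N/\varepsilon^2)$ shadows suffice for the inner product. The two theorems also settle certification with fixed Pauli bases.

**Corollary 3 (Certification with Fixed Bases).** *Let $\varepsilon\le c$. With deterministic or independent bases, distinguishing $\sigma=\rho$ from $\|\sigma-\rho\|_1\ge\varepsilon$ takes $\Theta(\sqrt{28}^N/\varepsilon^2)$ copies in the worst case. The lower bound holds for the known target $\rho=I/d$. The upper bound holds even if both states are unknown.*

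For $\rho=I/d$, the previous bounds were $\Omega(\sqrt{27}^N/\varepsilon^2)$ and $O(\sqrt{30}^N/\varepsilon^2)$ [ADLY26b, Theorem 1.5].

Our last result concerns many targets.

**Theorem 4 (All Fidelities at Once).** *Consider estimating $\langle\psi|\sigma|\psi\rangle$ to within $\varepsilon$, simultaneously for all unit vectors $\psi$.*

1. *For every $\varepsilon\le1$, $O(N(21/8)^N/\varepsilon^2)$ Pauli shadows suffice.*
2. *For $\varepsilon\le c\,d^{-0.76}$, every protocol with adaptive bases needs $\Omega((21/8)^N/\varepsilon^2)$ copies. This holds already for a fixed list of $2^{O(d)}$ targets.*

For such a list, the dimension factor is $d^{1.9675}$ by [ADLY26a], $d^{1.7716}$ by [Sen26], and $\tilde O(d^{1.585})$ by [GKKT20]. Theorem 4 shows that the optimal exponent at high precision is $\log_2(21/8)\approx1.3923$.

Our lower bounds for estimation need exponentially small error, and we make no optimality claim for those tasks at constant precision. Our estimators take classical time exponential in $N$.

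## 2 Related work

**Tomography and post-processing.** The task in Theorem 4 is tomography in operator norm. The best earlier bound we know for Pauli bases is $O(N3^N/\varepsilon^2)$ [GKKT20].

It is well known that an overcomplete measurement has many unbiased reconstructions, or dual frames, and that the best one depends on the state [DP07, Zhu14]. This freedom has been used to reduce the variance of shadows [ILP+23, MKCG24, FDTT24], and to optimize fidelity estimation for a given target [CL26]. Our single-qubit reconstructions belong to this known family. We add worst-case bounds for entangled states, a way to learn a good reconstruction within the copy budget, and matching lower bounds. The learning step uses matrix multiplicative weights [AK07], as in online learning of quantum states [ACH+18].

**Certification.** Liu and Acharya [LA24] obtained lower bounds for fixed measurements by perturbing the least-measured directions. Random Pauli perturbations of $I/d$ appear in [ADLY25, ADLY26b]. We use both ideas, with amplitudes matched to the Pauli weight. The independence assumption in Corollary 3 matters: reusing randomly chosen bases lowers the cost of mixedness testing to $\tilde\Theta(\sqrt{10}^N/\varepsilon^2)$ [ADLY26b].

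**Distributed Inner Product Estimation.** Anshu, Landau and Liu [ALL22] solved this problem for unrestricted measurements within each lab. Huang, Wang and Xu [HWX26] analyzed independent Pauli shadows and asked for lower bounds for local measurements. They also showed that shared random Pauli bases achieve $O(\sqrt{5.25}^N/\varepsilon^2)$ copies. Protocols with shared bases lie outside Theorem 1.

## 3 Technical Overview

A Pauli shadow is an outcome $s=(B,x)$ of the POVM $M_s=\bigotimes_i(I+x_iB_i)/6$. We write $\mathbb E_\sigma$ for the expectation over $s$ when the state is $\sigma$.

A *decoder* assigns a Hermitian matrix $D(s)$ to each outcome so that $\mathbb E_\sigma D=\sigma$ for all $\sigma$. Its noise is described by two kinds of square.

- The *outer square* $|D\rangle\langle D|$ treats $D$ as a vector in the real space of Hermitian matrices. The quantity $\|\mathbb E_\sigma|D\rangle\langle D|\|_2^2$ controls the first term of (1).
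- The *matrix square* is $D^2$. The quantity $\|\mathbb E_\sigma D^2\|$ controls the error in operator norm.

Both squares are convex functions of $D$ in the positive semidefinite order.

### 3.1 Warm Up with One Qubit

Let $\vec P=(X,Y,Z)$, and index the coordinates of $\mathbb R^3$ by $b\in\{X,Y,Z\}$. For an offset $u\in\mathbb R^3$, define

$$
y_u(b,x)=u+3(x-u_b)e_b,\qquad D_u=\tfrac12\,(I+y_u\cdot\vec P).
$$

If the qubit has Bloch vector $m$, then $\mathbb E[x\mid b]=m_b$. Hence

$$
\mathbb E\,y_u=m,\qquad 
\mathbb E\,y_uy_u^T=3I+um^T+mu^T-uu^T-3\,\mathrm{diag}(2u_bm_b-u_b^2). \tag{2}
$$

So every $D_u$ is a decoder. The standard one is $D_0$, for which

$$
\big\|\mathbb E|D_0\rangle\langle D_0|\big\|_2^2=7+\frac{|m|^2}2,\qquad \|\mathbb E D_0^2\|=\frac52+\frac{|m|}2 .
$$

Pure states give the familiar constants $7.5$ and $3$. No decoder chosen in advance does better.

**Observation 5.** *Every $N$-qubit decoder satisfies $\max_\sigma\|\mathbb E_\sigma|D\rangle\langle D|\|_2^2\ge7.5^N$ and $\max_\sigma\|\mathbb E_\sigma D^2\|\ge3^N$.*

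*Proof.* Local Clifford unitaries permute the operators $M_s$. They therefore act on decoders, and this action preserves both maxima. By convexity, averaging $D$ over the group increases neither.

The averaged decoder is covariant, so its value at $(B,x)$ commutes with each $B_i$. The group is transitive on outcomes, so this value equals $\sum_{S\subseteq[N]} c_S\prod_{i\in S}x_iB_i$ for constants $c_S$. Unbiasedness forces $c_S=3^{|S|}/d$, which gives $D_0^{\otimes N}$. Now take a pure product state. ∎

If $m$ is known, an offset in the direction of $m$ lowers the two worst-case constants to $7$ and $21/8$.

### 3.2 Unknown Entangled States

For an entangled state, we let the offset on qubit $i$ depend on the outcomes of qubits $1,\dots,i-1$. This keeps the decoder unbiased, and the single-qubit constants multiply.

The right offsets depend on the unknown state, and we cannot afford tomography. However, a wrong guess of the state causes only extra variance and no bias. The extra variance itself gives an observable that separates the guess from the truth. Updating the guess against these observables gives a good decoder well before the state has been learned.

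The lower bounds perturb states at which the improved constants are attained. For $7$, this is the maximally mixed state. For $21/8$, it is a product state whose Bloch vectors have length $1/2$. We point them along $(1,1,1)$, so that the same information bound holds in every Pauli basis.

## 4 Preliminaries

### 4.1 Pauli notation

For $Q\in\{I,X,Y,Z\}^{\otimes N}$, let $w(Q)$ be the size of its support. Let $B^S$ agree with $B$ on $S$ and be the identity elsewhere. We write $Q\triangleright B$ if $Q=B^S$ for some $S$, and set $\chi_S(x)=\prod_{i\in S}x_i$.

Measuring the state $(I+\sum_{Q\ne I}r_QQ)/d$ in basis $B$ gives $x$ with probability

$$
\frac{1+h_B(x)}d,\qquad h_B(x)=\sum_{S\neq\emptyset}r_{B^S}\chi_S(x). \tag{3}
$$

### 4.2 Matrix inequalities

We use three published results.

**Lieb's inequality** [Tro12]. For a fixed Hermitian $A$ and a random Hermitian $U$,
$$\mathbb E\,\mathrm{Tr}\,e^{A+U}\le\mathrm{Tr}\exp(A+\log\mathbb Ee^U).$$

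**Matrix Bernstein** [Tro12]. Let $U_1,\dots,U_n$ be i.i.d. centered Hermitian $d\times d$ matrices with $\|U_j\|\le R$ and $\|\mathbb EU_j^2\|\le v$. Then
$$\Pr\Big[\big\|\tfrac1n\textstyle\sum_jU_j\big\|\ge\varepsilon\Big]\le2d\exp\Big(-\dfrac{n\varepsilon^2}{2v+2R\varepsilon/3}\Big).$$

**Gaussian series** [BBvH23]. Let $A_j$ be pairwise orthogonal Hermitian $d\times d$ matrices, and let $g_j$ be independent standard Gaussians. With $a^2=\|\sum_jA_j^2\|$ and $\nu=\max_j\|A_j\|_2$,
$$\mathbb E\big\|\textstyle\sum_jg_jA_j\big\|\le2a+C\sqrt{a\nu}\,(\log d)^{3/4}.$$

We also need the standard regret bound for matrix multiplicative weights.

**Lemma 6.** *Let $0\preceq W_t\preceq\Lambda I$ be $k\times k$ matrices, and let $\tau_t$ be the state proportional to $\exp(\sum_{j<t}W_j/\Lambda)$. Then*
$$\Big\|\sum_{t\le T}W_t\Big\|\le2\sum_{t\le T}\langle\tau_t,W_t\rangle+\Lambda\ln k.$$

*Proof.* Let $z_t=\mathrm{Tr}\exp(\sum_{j\le t}W_j/\Lambda)$. The Golden–Thompson inequality and $e^a\le1+2a$ on $[0,1]$ give $z_t\le z_{t-1}\exp(2\langle\tau_t,W_t\rangle/\Lambda)$. Finally, $z_0=k$ and $z_T\ge\exp(\|\sum_tW_t\|/\Lambda)$. ∎

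## 5 The Post-Processing Protocol

This section proves Theorem 2 and Theorem 4(1).

### 5.1 Decoding with a guess

We use two rules for choosing offsets. The calculation behind them is deferred to Section 8.

**Lemma 7 (Single-Qubit Bounds).** *Let $m,m'$ be Bloch vectors.*

*Rule I. For $u=m/10$ and $G=|D_u\rangle\langle D_u|$,*
$$\|\mathbb E_mG\|_2^2\le7,\qquad\|\mathbb E_mG\|\le\beta,\qquad\|\mathbb E_{m'}G\|\le2.32,\qquad\|G\|\le5.62 .$$

*Rule II. For $u=m/(2|m|)$, with $u=0$ if $m=0$, and $G=D_u^2$,*
$$\|\mathbb E_mG\|\le21/8,\qquad\|G\|\le25/4 .$$

Fix one of the rules and a full-rank state $\tau$, which we call the guess. Write $s_i=(B_i,x_i)$. Let $m_i(s_{<i})$ be the Bloch vector of qubit $i$ of $\tau$, conditioned on the outcomes $s_{<i}$ of the earlier qubits. Let $u_i(s_{<i})$ be the offset that the rule assigns to it. Define

$$D_\tau(s)=\bigotimes_{i=1}^ND_{u_i(s_{<i})}(s_i).$$

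Let $G_\tau(s)$ be its outer square under Rule I and its matrix square under Rule II.

**Lemma 8 (Tensorization).** *$D_\tau$ is a decoder. Under Rule I, for every state $\xi$,*
$$\|\mathbb E_\tau G_\tau\|_2^2\le7^N,\quad\|\mathbb E_\tau G_\tau\|\le\beta^N,\quad\|\mathbb E_\xi G_\tau\|\le2.32^N,\quad\|G_\tau(s)\|\le5.62^N .$$
*Under Rule II, $\|\mathbb E_\tau G_\tau\|\le(21/8)^N$ and $\|G_\tau(s)\|\le(25/4)^N$.*

*Proof.* Unbiasedness is equivalent to $\sum_sM_s\otimes D(s)=\mathrm{SWAP}$. On one qubit this holds for every offset. Summing first over $s_N$, then over $s_{N-1}$, and so on, proves it for $D_\tau$.

Write $G_\tau=G_1\otimes\dots\otimes G_N$, where $G_i\succeq0$ depends on $s_{\le i}$. The pointwise bounds follow at once from Lemma 7.

Under any state, the law of $s_i$ given $s_{<i}$ is that of a single-qubit Pauli shadow. Under $\tau$, its Bloch vector is $m_i(s_{<i})$. If $\|\mathbb E[G_i\mid s_{<i}]\|\le a$ for all prefixes, then

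$$\mathbb E[G_1\otimes\dots\otimes G_i]\preceq a\,\mathbb E[G_1\otimes\dots\otimes G_{i-1}]\otimes I .$$

Induction gives the three bounds on operator norms of expectations.

For the remaining bound, take independent shadows $s,s'$ of $\tau$. Then

$$\|\mathbb E_\tau G_\tau\|_2^2=\mathbb E\prod_{i=1}^N\langle G_i(s),G_i(s')\rangle .$$

All factors are nonnegative. Given $s_{<i}$ and $s'_{<i}$, the mean of factor $i$ is the inner product of two matrices of Hilbert–Schmidt norm at most $\sqrt7$. Removing the factors from last to first gives $7^N$. ∎

### 5.2 Learning the guess

Let the matrices $G_\tau(s)$ have size $k\ge d$. Suppose that, for all guesses $\tau$, states $\xi$ and outcomes $s$,

$$
\|\mathbb E_\tau G_\tau\|\le v,\quad\|\mathbb E_\tau G_\tau\|_2\le f,\quad\|G_\tau(s)\|\le L,\quad\langle\mathbb E_\xi G_\tau,G_\tau(s)\rangle\le K. \tag{4}
$$

Put $\Lambda=L/v+K/f^2$.

> **Protocol: Learning a Decoder**
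>
> **Input.** Pauli shadows $s^{(1)},\dots,s^{(T)}$ of an unknown state $\sigma$.
>
> **Updating the guess.** For $t=1,\dots,T$, form the states
> $$\tau_t\propto\exp\Big(\sum_{j<t}W_j/\Lambda\Big),\qquad\omega_t\propto\exp\Big(\sum_{j<t}H_j/L\Big),$$
> of sizes $d$ and $k$. Then set
> $$H_t=G_{\tau_t}(s^{(t)}),\qquad W_t=\sum_s\Big\langle G_{\tau_t}(s),\ \frac{\omega_t}v+\frac{H_t}{f^2}\Big\rangle M_s .$$
>
> **Output.** The decoder $\bar D=\frac1T\sum_tD_{\tau_t}$.

Let $\bar G$ be the corresponding square of $\bar D$, and let $V=\mathbb E_\sigma\bar G$ be its mean on a fresh shadow. The matrix $V$ is random, since it depends on the input shadows.

**Lemma 9 (Learning).** *If $T\ge\Lambda\ln k$, then $\mathbb E\|V\|_2^2\le10f^2$ and $\mathbb E\|V\|\le24v$.*

*Proof.* The states $\tau_t,\omega_t$ depend only on the first $t-1$ shadows. Let $\mathbb E_t$ denote expectation conditioned on those shadows, and put

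$$V_t=\mathbb E_tH_t=\mathbb E_\sigma G_{\tau_t},\qquad a_t=\langle V_t,\omega_t\rangle/v,\qquad b_t=\|V_t\|_2/f .$$

By convexity, $0\preceq V\preceq\frac1T\sum_tV_t$.

For every state $\xi$,
$$\langle\xi,W_t\rangle=\langle\mathbb E_\xi G_{\tau_t},\ \omega_t/v+H_t/f^2\rangle .$$
By (4), this lies in $[0,\Lambda]$, so $0\preceq W_t\preceq\Lambda I$. Taking $\xi=\sigma$ and $\xi=\tau_t$ gives

$$\mathbb E_t\langle\sigma,W_t\rangle=a_t+b_t^2,\qquad\mathbb E_t\langle\tau_t,W_t\rangle\le1+b_t ,$$

where the inequality uses (4) and Cauchy–Schwarz. Lemma 6 now yields
$$\mathbb E\sum_t(a_t+b_t^2)\le\mathbb E\sum_t(2+2b_t)+T.$$
Since $2b\le2+b^2/2$,

$$\mathbb E\sum_t\big(a_t+b_t^2/2\big)\le5T. \tag{5}$$

The first claim follows from $\|V\|_2^2\le\frac{f^2}T\sum_tb_t^2$.

For the second claim, note that $L\ln k\le vT$. Lemma 6 applied to the $H_t$, together with (5), gives

$$\mathbb E\Big\|\sum_tH_t\Big\|\le2v\,\mathbb E\sum_ta_t+L\ln k\le11vT .$$

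Since $e^{-a}\le1-a/2$ on $[0,1]$, we have $\log\mathbb E_te^{-H_t/L}\preceq-V_t/(2L)$. Applying Lieb's inequality for $t=T,\dots,1$ shows

$$\mathbb E\,\mathrm{Tr}\exp\Big(\frac1L\sum_t(V_t/2-H_t)\Big)\le k .$$

By Jensen's inequality, the largest eigenvalue of $\sum_t(V_t/2-H_t)$ has mean at most $L\ln k\le vT$. Hence $\mathbb E\|\sum_tV_t\|\le24vT$. ∎

### 5.3 Putting the steps together

*Proof of Theorem 2.* Each lab splits its shadows into three groups of size $T=\lfloor n/3\rfloor$. It learns a decoder from the first group, using Rule I and

$$k=d^2,\quad f=\sqrt7^N,\quad L=5.62^N,\quad K=13.1^N,\quad v=\beta^N+\frac{2L\ln k}T .$$

Lemma 8 gives (4). For the last condition, $G_\tau(s)$ has rank one and $2.32\cdot5.62<13.1$.

We have $L\ln k/v\le T/2$. Also $K\ln k/f^2\le1.88^N\ln k\le T/2$, because $n\ge C\sqrt7^N$. Lemma 9 applies, and the matrices $V_\rho,V_\sigma$ of the two labs each satisfy

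$$\mathbb E\|V\|_2^2\le10\cdot7^N,\qquad\mathbb E\|V\|=O(\beta^N+7^N/n). \tag{6}$$

Each lab averages its decoder over each remaining group, obtaining $\tilde\rho_1,\tilde\rho_2$ and $\tilde\sigma_1,\tilde\sigma_2$. Given the decoders, these four matrices are independent and unbiased. Their covariances are at most $V_\rho/T$ and $V_\sigma/T$, respectively.

Independent vectors $U,U'$ with means $\mu,\mu'$ and covariances $\Sigma,\Sigma'$ satisfy

$$\mathrm{Var}\langle U,U'\rangle=\langle\Sigma,\Sigma'\rangle+\langle\mu',\Sigma\mu'\rangle+\langle\mu,\Sigma'\mu\rangle .$$

Apply this to $\langle\tilde\rho_1,\tilde\sigma_1\rangle$, whose conditional mean is always $\langle\rho,\sigma\rangle$. Averaging over the decoders with (6) gives the stated variance.

In the same way, $\tilde F=\langle\tilde\rho_1-\tilde\sigma_1,\tilde\rho_2-\tilde\sigma_2\rangle$ is unbiased for $F=\|\rho-\sigma\|_2^2\le2$, with variance $O(7^N/n^2+\beta^NF/n)$. For $n\ge C\sqrt7^N/\varepsilon^2$, Chebyshev's inequality gives $|\tilde F-F|\le\max(\varepsilon^2,\varepsilon\sqrt F)$ with probability at least $0.9$. In that event, $\max(\tilde F,0)^{1/2}$ is within $\varepsilon$ of $\sqrt F$. ∎

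*Proof of Theorem 4(1).* Use Rule II with $k=d$, $v=(21/8)^N$ and $L=(25/4)^N$. The other two conditions in (4) hold trivially with $f^2=K=dL^2$. Then $\Lambda=(50/21)^N+1$. Since $50/21<21/8$, learning takes $O(v)$ shadows.

By Markov's inequality, $\|\mathbb E_\sigma\bar D^2\|\le240v$ with probability at least $0.9$. We always have $\|\bar D(s)\|\le(5/2)^N\le v$. Average $\bar D$ over $CNv/\varepsilon^2$ fresh shadows. By matrix Bernstein, the result is within $\varepsilon$ of $\sigma$ in operator norm, with overall probability at least $2/3$. ∎

## 6 Lower Bound for Comparing States

### 6.1 The hard states

Fix a non-adaptive protocol. In Sections 6.1 and 6.2, $n$ counts the copies of both labs together.

Let $n_Q=\sum_{t\le n}\Pr[Q\triangleright B_t]$. Each basis covers exactly one Pauli string with a given support $S$, so the numbers $n_Q$ with that support sum to $n$. Call $Q\ne I$ *light* if $n_Q\le2n\,3^{-w(Q)}$. At least half of the strings with each nonempty support are light. Therefore

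$$\mathcal Z:=\sum_{Q\text{ light}}9^{w(Q)}\ge\frac{28^N-1}2\ge\frac{28^N}3 .$$

For $\eta>0$ and independent standard Gaussians $g_Q$, define

$$r_Q=\frac{\eta\,3^{w(Q)}}{\sqrt{\mathcal Z}}\,g_Q,\qquad H=\sum_{Q\text{ light}}r_QQ,\qquad\sigma_g=\frac{I+H}d .$$

Set $r_Q=0$ for all other $Q$.

**Lemma 10.** *Let $\eta\le c$. There is an event $E$ of probability at least $0.98$, invariant under $g\mapsto-g$, on which $\|H\|\le1/2$ and*
$$\|\sigma_g-I/d\|_2^2\ge c\eta^2/d,\qquad\|\sigma_g-I/d\|_1\ge c\eta .$$
*On $E$, both $\sigma_g$ and $\sigma_{-g}$ are states of purity at most $2/d$.*

*Proof.* The Gaussian series bound applies with $a=\eta$ and $\nu^2\le d\eta^29^N/\mathcal Z\le3\eta^2(9/14)^N$. It gives $\mathbb E\|H\|=O(\eta)$. So $\|H\|\le C\eta$ with probability at least $0.99$.

The numbers $p_Q=\mathrm{Var}(r_Q)/\eta^2$ sum to one. For $t>0$, Markov's inequality applied to $\exp(-\sum_Q r_Q^2/(2t\eta^2))$ gives

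$$\Pr\Big[\sum_Qr_Q^2\le t\eta^2\Big]\le e^{1/2}\prod_Q(1+p_Q/t)^{-1/2}\le\sqrt{et}.$$

Let $E$ be the event that $\|H\|\le C\eta$ and $\sum_Qr_Q^2\ge10^{-5}\eta^2$. The claims follow from $\|\sigma_g-I/d\|_2^2=\sum_Qr_Q^2/d$ and $\|A\|_1\ge\|A\|_2^2/\|A\|$. ∎

The information available to the protocol is governed by $\lambda_Q=n_Q\mathrm{Var}(r_Q)$. Lightness gives

$$\ell:=\sum_Q\lambda_Q^2\le\frac{4n^2\eta^4}{\mathcal Z}\le\frac{12\,n^2\eta^4}{28^N}. \tag{7}$$

### 6.2 Indistinguishability

**Lemma 11.** *Let $\eta\le c$, and draw $g$ conditioned on $E$. In each case below, the laws of the full record of bases and outcomes under the two hypotheses are within total variation distance $1/10$.*

1. *The bases are independent and $n\le c\sqrt{28}^N/\eta^2$. Either all copies are $I/d$, or all copies are $\sigma_g$.*
2. *The labs share no randomness and $n\log^2(2n)\le c\sqrt{28}^N/\eta^2$. They hold either $(\sigma_g,\sigma_g)$ or $(\sigma_g,\sigma_{-g})$.*

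*Proof of (1).* We use the second moment method [IS03]. Let $g'$ be an independent copy of $g$, with coefficients $r'$ and event $E'$. By (3), under $I/d$ the product of the likelihood ratios of $\sigma_g$ and $\sigma_{g'}$ on copy $t$ has mean
$$1+\sum_Q\Pr[Q\triangleright B_t]\,r_Qr'_Q\ge0.$$
The copies are independent, so

$$1+\chi^2\le\mathbb E[e^U\mid E,E'],\qquad U=\sum_Q\lambda_Qg_Qg'_Q .$$

By the symmetry of $E$, we may replace $e^U$ by $\cosh U$. Since $\cosh U-1\ge0$, removing the conditioning costs a factor of at most $2$:

$$\chi^2\le2\,\mathbb E[\cosh U-1]=2\Big(\prod_Q(1-\lambda_Q^2)^{-1/2}-1\Big)\le2\big((1-\ell)^{-1/2}-1\big).$$

By (7), this is at most $1/25$ for small $c$. The total variation distance is at most $\frac12\sqrt{\chi^2}\le1/10$. ∎

In case (2), each lab may be able to detect the perturbation on its own, so we cannot compare with $I/d$. We pass to a Gaussian experiment that can simulate the measurements.

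*Proof of (2).* Let $k=\lceil C\log(2n)\rceil$. For each copy, with basis $B$, reveal $k$ independent uniform strings $x$. For each string, also reveal

$$y=\pm h_B(x)+\zeta/\sqrt k ,$$

where $\zeta$ is a fresh standard Gaussian. The sign is negative exactly when that copy is $\sigma_{-g}$.

*Simulation.* Scan the $k$ strings and accept each with probability $(1+\bar y)/2$, where $\bar y$ is $y$ clipped to $[-1,1]$. Output the first accepted string.

On $E$ we have $|h_B(x)|\le\|H\|\le1/2$, so clipping changes the mean of $y$ by $e^{-\Omega(k)}$. Without this change, the procedure is exact rejection sampling for (3), with acceptance probability $1/2$ per string. The total simulation error is therefore at most $n(ke^{-\Omega(k)}+2^{-k})\le0.01$.

Removing the conditioning on $E$ costs at most $0.02$ under each hypothesis. It remains to show that the two unconditioned Gaussian experiments are within $0.04$.

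*The Gaussian experiments.* Fix the bases and strings, whose law is the same under both hypotheses. After scaling by $\sqrt k$, the labs observe vectors $\Phi g+\zeta$ and $\pm\Phi'g+\zeta'$, for known matrices $\Phi,\Phi'$.

The joint covariance matrices satisfy $\Gamma_\pm\succeq I$. They differ only in their off-diagonal blocks, which are $\pm\Phi\Phi'^T$ and its transpose. The sum of the two KL divergences is

$$\tfrac12\mathrm{Tr}\big[\Gamma_-^{-1}(\Gamma_+-\Gamma_-)\Gamma_+^{-1}(\Gamma_+-\Gamma_-)\big]\le\tfrac12\|\Gamma_+-\Gamma_-\|_2^2=4\langle\Phi^T\Phi,\Phi'^T\Phi'\rangle .$$

Now average over the bases and strings. The matrices $\Phi,\Phi'$ are independent because the labs share no randomness. By orthogonality of the characters, $\mathbb E\,\Phi^T\Phi$ and $\mathbb E\,\Phi'^T\Phi'$ are diagonal, with $Q$-th entries at most $k^2\lambda_Q$. The KL divergence is thus at most $4k^4\ell$. By (7) and Pinsker's inequality, the distance is at most $0.04$ for small $c$. ∎

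### 6.3 Consequences

*Proof of Theorem 1.* Apply the construction to all $2n$ copies. In either case of Lemma 11, the inner products under the two hypotheses are separated by a gap of $\Omega(\eta^2/d)$. An estimator that is accurate to less than half this gap with probability $2/3$ would force total variation distance at least $1/3$.

For independent bases, take $\eta^2$ to be a small multiple of $\sqrt{28}^N/n$. This is allowed when $n\ge C\sqrt{28}^N$. Since $\sqrt{28}^N/d=\sqrt7^N$, part 1 follows.

For part 2, take $\eta=C\varepsilon\sqrt d$. Fix $\rho=I/d$, and apply the construction and Lemma 11(1) to the copies of $\sigma$. The distance is $0$ under one hypothesis and more than $2\varepsilon$ under the other. Hence $n=\Omega(\sqrt{28}^N/\eta^2)=\Omega(\sqrt7^N/\varepsilon^2)$.

With no shared randomness, use the two hypotheses of Lemma 11(2) for both parts. This replaces $n$ by $n\log^2(2n)$. ∎

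*Proof of Corollary 3.* The lower bound follows from Lemmas 10 and 11(1) with $\eta=C\varepsilon$.

For the upper bound, use $\|A\|_1\le\sqrt d\,\|A\|_2$ and apply Theorem 2 with accuracy $\varepsilon/(3\sqrt d)$. To make the schedule deterministic, measure every basis $\lceil2n/3^N\rceil$ times. Afterwards draw $n$ uniform bases and give each one an unused outcome. By a Chernoff bound, some basis runs out with probability at most $3^N\exp(-n/3^{N+1})$. This is below $0.01$ for $n\ge C\sqrt{28}^N$. ∎

## 7 Lower Bound for All Fidelities

In this section, $|0\rangle,|1\rangle$ denote the eigenvectors of $(X+Y+Z)/\sqrt3$ with eigenvalues $+1,-1$. Define

$$\tau=\begin{pmatrix}3/4&0\\0&1/4\end{pmatrix}^{\otimes N},\qquad A_0=\begin{pmatrix}1&0\\0&-2/5\end{pmatrix},\qquad A_1=|1\rangle\langle0| .$$

Let $J_0=4/5$ and $J_1=8/11$. For $z\in\{0,1\}^N$, put $A_z=\bigotimes_iA_{z_i}$ and $J_z=\prod_iJ_{z_i}$. The base in Theorem 4 arises as $1/J_0+1/J_1=21/8$.

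**Lemma 12.** *For every Pauli basis, with outcome projectors $\Pi_x$,*
$$\sum_x\frac{|\mathrm{Tr}[\Pi_xA_z]|^2}{\mathrm{Tr}[\Pi_x\tau]}=J_z .$$

*Proof.* The sum factors over qubits, so let $N=1$. Each $b\in\{X,Y,Z\}$ has diagonal entries $1/\sqrt3,-1/\sqrt3$ and off-diagonal entries of squared modulus $2/3$. Hence

$$q(x):=\mathrm{Tr}[\Pi_x\tau]=\frac12\Big(1+\frac x{2\sqrt3}\Big),\qquad\mathrm{Tr}[\Pi_xA_0]=\frac25\,q(x)(1+\sqrt3x),\qquad|\mathrm{Tr}[\Pi_xA_1]|^2=\frac16 .$$

The two sums are $\frac4{25}\cdot5=\frac45$ and $\frac16\cdot\frac{48}{11}=\frac8{11}$. ∎

*Proof of Theorem 4(2).* We use Assouad's method [Yu97]. Suppose first that $n\ge7.5^N$.

*The states.* For $z\ne0^N$, let $\gamma_z=1/(40\sqrt{nJ_z})$. For signs $\xi_z\in\{\pm1\}$, define

$$R=\sum_{z\neq0^N}\gamma_z\big(|A_z|+|A_z^\dagger|\big),\qquad\sigma_\xi=(1-\mathrm{Tr}R)\,\tau+R+\sum_{z\ne0^N}\xi_z\gamma_z(A_z+A_z^\dagger),$$

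where $|A|=\sqrt{A^\dagger A}$. Since $\big(\frac75\sqrt{5/4}+\sqrt{11/8}\big)^2<7.5$,

$$\mathrm{Tr}R\le\frac1{20\sqrt n}\Big(\tfrac75\sqrt{\tfrac54}+\sqrt{\tfrac{11}8}\Big)^N\le\frac1{20}.$$

The singular value decomposition gives $\pm(A+A^\dagger)\preceq|A|+|A^\dagger|$. Each $A_z$ with $z\ne0^N$ is traceless. So $\sigma_\xi$ is a state, and $\sigma_\xi\succeq\tau/2$.

*Each sign is hidden.* Suppose $\xi,\xi'$ differ only at $z$. In any basis, their probabilities for outcome $x$ differ by at most $4\gamma_z|\mathrm{Tr}[\Pi_xA_z]|$. By Lemma 12, the $\chi^2$ divergence for one copy is at most $32\gamma_z^2J_z=1/(50n)$.

This bound holds for every basis. By the chain rule, the KL divergence between the full adaptive records is at most $1/50$. Their total variation distance is then at most $1/10$. For uniform $\xi$, any guess of $\xi_z$ is therefore wrong with probability at least $0.45$.

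*The fidelities reveal the signs.* Take the targets to be a $1/4$-net of the unit sphere of $\mathbb C^d$, of size at most $9^{2d}$. Every Hermitian $A$ satisfies $\|A\|\le2\max_\psi|\langle\psi|A|\psi\rangle|$, with the maximum over the net.

Let $\hat\xi$ be any sign vector whose fidelities are all within $\varepsilon$ of the protocol's estimates. If there is none, choose $\hat\xi$ arbitrarily. When the protocol succeeds, $\|\sigma_{\hat\xi}-\sigma_\xi\|\le4\varepsilon$.

For $z\ne0^N$ we have $A_z|0^N\rangle=|z\rangle$ and $A_z^\dagger|0^N\rangle=0$. On success, therefore,

$$\sum_{z:\,\hat\xi_z\ne\xi_z}\gamma_z^2=\tfrac14\big\|(\sigma_{\hat\xi}-\sigma_\xi)|0^N\rangle\big\|^2\le4\varepsilon^2 .$$

The left side is never more than

$$\Gamma:=\sum_{z\ne0^N}\gamma_z^2=\frac{(21/8)^N-(5/4)^N}{1600\,n}\ge\frac{(21/8)^N}{3200\,n}.$$

Taking expectations gives $0.45\,\Gamma\le4\varepsilon^2+\Gamma/3$. Thus $n=\Omega((21/8)^N/\varepsilon^2)$.

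*Removing the assumption on $n$.* A protocol can ignore extra copies, so in general
$$\max(n,\lceil7.5^N\rceil)=\Omega\big((21/8)^N/\varepsilon^2\big).$$
We have $(21/8)\cdot2^{1.52}>7.5$. So for $\varepsilon\le c\,d^{-0.76}$ with $c$ small, the right side exceeds $\lceil7.5^N\rceil$, and the bound applies to $n$ itself. ∎

## 8 Proof of the Single-Qubit Bounds

*Proof of Lemma 7.* We can write $y_u=3xe_b+(I-3e_be_b^T)u$, so $|y_u|\le3+2|u|$.

**Rule I.** In the orthonormal basis $(I,X,Y,Z)/\sqrt2$, the vector $|D_u\rangle$ is $(1,y_u)/\sqrt2$. Hence $\|G\|\le(1+3.2^2)/2=5.62$. By (2), with $\kappa=0.19$,

$$\mathbb E_mG=\frac12\begin{pmatrix}1&m^T\\m&S\end{pmatrix},\qquad S=3I+\kappa\big(mm^T-3\,\mathrm{diag}(m_b^2)\big).$$

Put $t=|m|^2\le1$. Then

$$4\|\mathbb E_mG\|_2^2=28+2t-12\kappa t+\kappa^2\Big(t^2+3\sum_bm_b^4\Big)\le28+t\,(2-12\kappa+4\kappa^2)\le28 .$$

Cauchy–Schwarz gives $mm^T\preceq3\,\mathrm{diag}(m_b^2)$, so $S\preceq3I$. Replacing $S$ by $3I$ shows that $\|\mathbb E_mG\|\le\frac12(2+\sqrt{1+t})\le\beta$.

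Now let the true Bloch vector be $m'$. For a unit vector $a$,
$$a\cdot y_u=3xa_b+(a\cdot u-3a_bu_b).$$
The first term has second moment $3$. The second is the centered version of $-3a_bu_b$, so its second moment is at most $3|u|^2$. Thus $\|\mathbb E_{m'}y_uy_u^T\|\le3(1+|u|)^2\le3.63$. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. So $\|\mathbb E_{m'}G\|\le(1+3.63)/2<2.32$.

**Rule II.** Here $|y_u|\le4$, so $\|D_u\|\le5/2$. We also have

$$D_u^2=\tfrac14(1+|y_u|^2)I+\tfrac12\,y_u\cdot\vec P .$$

Taking the trace in (2) gives $\mathbb E_m|y_u|^2=9-4\,u\cdot m+2|u|^2$. For $m\ne0$ this equals $\frac{19}2-2|m|$, and so

$$\|\mathbb E_mD_u^2\|=\frac14\Big(\frac{21}2-2|m|\Big)+\frac{|m|}2=\frac{21}8 .$$

For $m=0$ the norm is $5/2$. ∎
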